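# Invariant prediction with hidden variables: limits on accuracy and computation

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can many confounded causal coefficients be learned from a few environments? Peters, Bühlmann and Meinshausen showed that invariance of the residual distribution can identify arbitrarily many coefficients from two environments. We prove lower bounds for all confidence statements that are valid under this invariance alone. The bounds hold at *every* distribution with sub-Gaussian variables and an independent Gaussian component in the noise of the target.

With $N$ observations from $m$ environments, the intervals for all but $O(m\log N)$ coefficients have length at least of order $N^{-1/4}$, whatever the interventions. With at least $Cm\log N$ predictors, a confidence set can improve on diameter $N^{-1/8}$ only if a contrast of weighted second moments between the environments is positive in all but $O(m\log N)$ directions. Both exponents are attained.

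We also treat the computational question raised by the same authors. For bounded data and coefficients, and alternatives separated in a kernel distance, the invariance hypothesis for $p\le n^{1/4}$ predictors can be tested from two samples of size $n$ in time $(\log n)^{O(p)}$, up to polynomial factors. This is optimal under the randomised exponential time hypothesis.

## 1 Introduction

Invariant prediction (Peters et al., 2016) infers the causes of a target variable from what stays unchanged across environments. Section 5 of that paper extends the idea to hidden confounding by requiring only that the residual of the causal model has the same distribution in all environments. Its Proposition 3 shows that a binary instrument which adds independent noise to all predictors identifies any number of coefficients. No rate is given. The proposed implementation is a grid search, and faster tests are posed as a problem.

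The same restriction, independence of instrument and error, has been studied in econometrics. Poirier (2017) considers efficient estimation in fixed dimension, Dunker et al. (2014) analyse regularised nonparametric estimators, and Loh (2019) proves identification results for discrete instruments. Saengkyongam et al. (2022) obtain a consistent estimator from a non-convex kernel criterion, along with confidence regions. By restricting attention to additive interventions, the causal Dantzig (Rothenhäusler et al., 2019) achieves fast computation and root-$n$ intervals in fixed dimension.

It is known that a degenerate Jacobian can lead to fourth-root rates (Sargan, 1983; Dovonon and Hall, 2018), and that weak identification forces wide confidence sets (Dufour, 1997). For invariant prediction without hidden variables, Goddard et al. (2022) bound the error probability from below, and Gu et al. (2025) show that the search over subsets is NP-hard.

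### 1.1 Data and valid confidence statements

In each environment $e\in\{1,\dots,m\}$, $m\ge2$, we observe $n$ i.i.d. copies of $(X^e,Y^e)$, where $X^e\in\mathbb R^p$ is a row vector. The samples are independent, and $N=nm$. A vector $\gamma$ is *invariant* for a family of distributions $Q=(Q^e)$ if

$$Y^e-X^e\gamma\ \text{ has the same distribution for all }e. \tag{1}$$

Every such family comes from an instrumental variable model with causal coefficient $\gamma$: take the residual as the hidden variable, and draw $X$ given the residual and the environment.

We call a confidence set $\hat\Gamma$ *valid* if $Q(\gamma\in\hat\Gamma)\ge1-\alpha$ whenever $\gamma$ is invariant for $Q$. A set $\hat S$ of selected predictors is valid if $Q(\hat S\subseteq\operatorname{supp}\gamma)\ge1-\alpha$ in the same circumstances. The latter is the guarantee of Peters et al. (2016, Proposition 2).

### 1.2 New contribution

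In the literature on fourth-root rates, degeneracy is a property of particular models. We show that, under Assumption 1 below, no choice of interventions avoids it once $p$ exceeds a multiple of $m\log N$ (Theorem 1).

Our main results are two converses to Proposition 3 of Peters et al. (2016) in that range of $p$. A small confidence set requires a weighted form of the variance increase used there (Theorem 2). If there is no such ordering at the true coefficient, the best possible rate drops from $N^{-1/4}$ to $N^{-1/8}$ (Theorem 3). One simple procedure attains both rates under suitable interventions (Theorem 4).

Finally, we determine the cost of testing (1) for bounded data, conditionally on a standard complexity hypothesis (Theorem 5). Grid search can be improved, but not to time $2^{O(p)}$ times a polynomial.

Several tools are borrowed. Hermite expansions are standard for Gaussian mixtures (Wu and Yang, 2020). Eigenvalue conditions for common zeros of quadratic forms appear in Agrachev and Lerario (2012). The reduction combines the switching components of discrete tomography (Lorentz, 1949) with the usual grouping of Boolean variables (cf. Traxler, 2008).

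### 1.3 Organization

Section 2 states the model assumption. Section 3 contains the statistical lower bounds, and Section 4 shows that they are attained. Section 5 treats computation. Longer proofs are in the appendices.

## 2 Assumed model and plausible coefficients

The statistical lower bounds hold at each true distribution $P$ of the following kind.

**Assumption 1.** For all $e$,

$$Y^e=X^e\gamma^*+H^e+\varepsilon^e,$$

where $\varepsilon^e\sim\mathcal N(0,1)$ is independent of $(X^e,H^e)$ and the law of $H^e$ does not depend on $e$. For some $\kappa\ge1$ and all unit vectors $v$,

$$E\exp\{(H^e)^2/\kappa^2\}\le2,\qquad E\exp\{(X^ev)^2/\kappa^2\}\le2 .$$

The dependence between $X^e$ and $H^e$ may change arbitrarily with $e$. The term $\varepsilon^e$ could be a measurement error. Such a term can also be split off whenever $(X^e,Y^e)$ is jointly Gaussian with $\operatorname{Var}(Y^e\mid X^e)\ge1$, so Gaussian models with feedback or with descendants of the target are included. We write $U$ for a variable with the common law of $H^e+\varepsilon^e$.

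Fix a small $\beta\in(0,1)$. Positive constants $c,C$ depend only on $\kappa,\alpha,\beta$ and may change from line to line. The Euclidean norm is $|\cdot|$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is the squared Hellinger distance.

**Definition 1 (Plausible coefficients at sample size $n$).** The set $\Gamma_n$ consists of all $\gamma$ for which some law $\nu$ satisfies

$$n\sum_e h^2\big(\mathrm{law}(Y^e-X^e\gamma),\nu\big)\le\beta^2 .$$

**Proposition 1.** Let $\gamma^*$ be invariant for $P$, let $\gamma\in\Gamma_n$, and let $\hat\Gamma$ and $\hat S$ be valid. Then

$$P(\gamma\in\hat\Gamma\text{ and }\gamma^*\in\hat\Gamma)\ge1-2\alpha-\beta .$$

If $\gamma_j=0$, then $P(j\in\hat S)\le\alpha+\beta$.

**Proof.** Define $Q^e$ by giving $Y^e-X^e\gamma$ the law $\nu$ and keeping the conditional law of $X^e$ given this residual. Then $\gamma$ is invariant for $Q$, and $h(P^e,Q^e)$ equals the distance between the two residual laws. The quantity $h^2$ is subadditive over independent observations, and total variation is at most $h$. The laws of the whole sample under $P$ and $Q$ are therefore within $\beta$ in total variation. Apply validity under $Q$ and under $P$. $\square$

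## 3 Lower bounds for confidence sets

Proofs for this section are in Appendices A and B.

### 3.1 The fourth-root barrier

**Theorem 1.** Suppose that Assumption 1 holds. For an integer $d\ge0$, put

$$r=c\min\{N^{-1/4},\ e^{cd}N^{-1/2}\}.$$

There is a set $J$ of at most $2md$ indices, not depending on $\gamma^*$, such that for every $j\notin J$:

1. The projection of any valid $\hat\Gamma$ on coordinate $j$ has diameter at least $r$, with probability at least $1-2\alpha-\beta$.
2. If $|\gamma^*_j|\le r$, any valid $\hat S$ contains $j$ with probability at most $\alpha+\beta$.

Taking $d$ of order $\log N$ gives the bound $cN^{-1/4}$ for all but $O(m\log N)$ coefficients. Taking $d=\lfloor p/(4m)\rfloor$ gives, for any $p$ and at least half of the coefficients, the bound

$$c\min\{N^{-1/4},\ e^{cp/m}N^{-1/2}\}. \tag{2}$$

Root-$n$ intervals for many coefficients thus need an assumption beyond (1), such as the additivity used by the causal Dantzig.

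**Remark 1.** Theorem 1 remains true if validity is required only for models whose noise has an independent $\mathcal N(0,1/2)$ component. To see this, remove such a component from $\varepsilon^e$, rescale, construct $Q$, and add the component back under both $P$ and $Q$. The last step cannot increase total variation.

### 3.2 Variance orderings

A *contrast* is a tuple $\psi=(\psi_1,\dots,\psi_m)$ of smooth, compactly supported functions with $\sum_e\psi_e=0$ and $m^{-1}\sum_eE\psi_e(U)^2\le1$.

**Definition 2 (Variance ordering).** Let

$$M(\gamma,\psi)=\frac1m\sum_eE\big[\psi_e''(Y^e-X^e\gamma)\,(X^e)^tX^e\big],\qquad \tau_k(\gamma)=\sup_\psi\lambda_k\big(M(\gamma,\psi)\big),$$

where $\lambda_k$ is the $k$th smallest eigenvalue. We call $\tau_k(\gamma)\ge0$ the *margin of variance ordering* at $\gamma$.

For two environments, a positive margin has the following meaning. After weighting by a possibly signed function of the residual, the second moment matrix of the predictors in one environment exceeds that in the other on a subspace of codimension $k-1$.

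For example, suppose that the two environments add independent mean-zero shifts $Z^1$ and $Z^2$ to the same predictors. Then

$$M(\gamma^*,\psi)=\tfrac12E\psi_2''(U)\,\{\operatorname{Cov}(Z^2)-\operatorname{Cov}(Z^1)\}.$$

Proposition 3 of Peters et al. (2016) has $Z^1=0$ and $\operatorname{Cov}(Z^2)$ positive definite. In contrast, $\tau_k(\gamma^*)=0$ if the difference of covariances has $k$ eigenvalues of each sign.

From now on, $k=2m\lceil C_0\log N\rceil$, where $C_0=C_0(\kappa,\beta)$ is sufficiently large.

**Theorem 2.** Suppose that Assumption 1 holds, $p\ge k$, and $0<r\le c/\log N$. If some valid confidence set has diameter less than $r$ with probability greater than $2\alpha+\beta$, then there is a $\gamma\in\Gamma_n$ with $|\gamma-\gamma^*|<r$ and

$$\tau_k(\gamma)\ge\frac{\beta}{6r^2\sqrt N}.$$

In particular, accuracy of order $N^{-1/4}$ requires a margin bounded away from zero.

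### 3.3 The eighth-root barrier

Without an ordering at $\gamma^*$, one might hope to identify the coefficients from third-order effects such as changes in skewness, at rate $N^{-1/6}$. A topological obstruction rules this out.

**Theorem 3.** Suppose that Assumption 1 holds and $p\ge k$. Write $\tau=\tau_k(\gamma^*)$. With probability at least $1-2\alpha-\beta$, any valid confidence set has diameter at least

$$c\min\{(\tau^2N)^{-1/4},\ N^{-1/8}\}.$$

The first term is read as $+\infty$ if $\tau=0$.

## 4 Attaining the bounds

### 4.1 A concrete proposal

Let $\hat F_e(\cdot\,;\gamma)$ be the empirical distribution function of $Y^e-X^e\gamma$, and set

$$\hat\Gamma_{\rm KS}=\Big\{\gamma:\ \max_e\|\hat F_e(\cdot\,;\gamma)-\hat F_1(\cdot\,;\gamma)\|_\infty\le\sqrt{2\log(2m/\alpha)/n}\Big\}.$$

This set is valid by the inequality $P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) and a union bound over the environments.

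### 4.2 Interventions

We consider three designs. In the first two, $m=2$, the pair $(X^0,H)$ has the same law in both environments, and Assumption 1 is assumed.

**Added noise.** Let $X^1=X^0$ and $X^2=X^0+Z$. Here $Z$ is independent of everything else, has mean zero, and satisfies $\operatorname{Cov}(Z)\succeq I/\kappa$. This is the design of Proposition 3 in Peters et al. (2016).

**Rescaled noise.** Let $(X^0,H)$ be centred Gaussian, and put

$$X^1_j=X^0_j+Z_j,\qquad X^2_j=X^0_j+A_jZ_j.$$

The vectors $Z\sim\mathcal N(0,I)$ and $A$ are independent of each other and of everything else. We require $0\le A_j\le\kappa$, $EA_j^2=1$ and $\operatorname{Var}(A_j^2)\ge1/\kappa$. The $A_j$ are either all equal, or independent as in the simultaneous noise interventions of Peters et al. (2016). The second moments of $X^e$ given $(H,\varepsilon)$ do not depend on $e$, so $\tau_k(\gamma^*)=0$.

**Interaction with the confounder.** Let $b=\lceil p/(m-1)\rceil$ and $H=T/\sqrt b$, where $P(T=j)=w_j\propto e^{-j}$ for $0\le j<b$. Set $X^1=0$. Partition the predictors into blocks of size at most $b$, one for each $e\ge2$, and number the positions in each block from zero. The vector $X^e$ vanishes outside its block. At position $j$ of the block it equals $1_{\{T=j\}}+Z_j$, with independent standard Gaussian $Z_j$. Assumption 1 then holds with an absolute constant $\kappa$.

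### 4.3 Rates

**Theorem 4.** Each of the following holds with probability at least $1-\beta$, simultaneously for all $\gamma\in\hat\Gamma_{\rm KS}$.

1. Under added noise, if $n\ge C$ and $p\le n^{1/12}$, then $|\gamma-\gamma^*|\le Cn^{-1/4}$.
2. Under rescaled noise, if $n\ge C$ and $p\le n^{1/12}$, then $|\gamma-\gamma^*|\le Cn^{-1/8}$ for equal multipliers, and $\|\gamma-\gamma^*\|_4\le Cn^{-1/8}$ for independent multipliers.
3. Under interaction with the confounder, $\|\gamma-\gamma^*\|_\infty\le e^{Cb}n^{-1/2}\log N$, provided that this bound is at most one.

The proof is in Appendix C. For two environments and $k\le p\le n^{1/12}$, part 1 shows that the design of Peters et al. (2016) is optimal, up to a constant, among all designs satisfying Assumption 1. Part 2 with equal multipliers shows that the bound $N^{-1/8}$ is sharp up to a constant. For fixed $m$, part 3 matches the second term of (2), apart from a logarithm and the constant in the exponent.

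## 5 Computational requirements

Let $m=2$ and $p\le n^{1/4}$. In this section we replace Assumption 1 by the condition that the data are rational and satisfy $\|X^e\|_1\le1$ and $|Y^e|\le1$.

Write $\chi_e(t;\gamma)$ for the characteristic function of $Y^e-X^e\gamma$, and $\varphi$ for the standard Gaussian density. We measure violations of (1) by the Gaussian kernel distance $\rho$, defined by

$$\rho(\gamma)^2=\int|\chi_1(t;\gamma)-\chi_2(t;\gamma)|^2\varphi(t)\,dt .$$

A test is *successful* if, for all large $n$, it distinguishes

$$\min_{\gamma\in[-1,1]^p}\rho(\gamma)=0\qquad\text{from}\qquad\min_{\gamma\in[-1,1]^p}\rho(\gamma)\ge n^{-1/4} \tag{3}$$

with both error probabilities at most $1/3$. Grid search does so in time $n^{O(p)}$.

The randomised exponential time hypothesis (cf. Impagliazzo and Paturi, 2001) asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

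**Theorem 5.** In this setting, with running times stated up to a factor polynomial in the input length:

1. There is a successful test with running time $(\log n)^{Cp}$.
2. Under the randomised exponential time hypothesis, there is a $c>0$ such that no successful test has running time $(\log n)^{cp}$. This remains true if $\gamma$ ranges over $\mathbb R^p$ in (3).

The proof is in Appendix D. Under the hypothesis, a single test with hidden variables can cost more than the entire search over $2^p$ regressions without them.

## 6 Discussion and future work

Under Assumption 1, each environment supplies only about $\log N$ usable equations. Any further coefficients must be determined through curvature, and variance orderings are the form that this curvature takes.

The results have limits. We have shown that an ordering is necessary, but not that it is sufficient in general. Theorems 2 and 3 concern the diameter of the joint confidence set, whereas Theorem 1 concerns individual coefficients. The best constant in the exponent of (2) remains open, as does the number of usable equations when the noise is less smooth than Gaussian.

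## Appendix A. Reduction to finitely many equations

Subtracting a constant from $H$ and $Y$ changes $\kappa$ by at most an absolute factor, so we assume $EH=0$. By Jensen's inequality, the density $q$ of $U$ satisfies

$$q(u)=\varphi(u)\,Ee^{uH-H^2/2}\ge c\,\varphi(u). \tag{4}$$

The residual of $\gamma^*-\delta$ in environment $e$ has density

$$q_e(u;\delta)=E\varphi(u-H^e-X^e\delta).$$

Let $\bar q=m^{-1}\sum_eq_e$ and $F(\delta)=(q_e-\bar q)_{e\le m}$. We regard $F(\delta)$ as an element of the Hilbert space with norm

$$\|f\|^2=\frac1m\sum_e\int f_e^2/q .$$

Let $\mathcal V_d$ be the span of $\mathrm{He}_j\,\varphi$ for $0\le j<d$, where the $\mathrm{He}_j$ are the Hermite polynomials orthogonal under $\varphi$. By (4), $\mathcal V_d\subset L^2(1/q)$. Let $G(\delta)$ be the orthogonal projection of $F(\delta)$ on $\mathcal V_d^m$, a space of dimension $D=md$. Put $\eta=\beta/(12\sqrt N)$.

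**Lemma 1.** Under Assumption 1, the following hold for $|\delta|\le1/(2\kappa)$.

(a) $F(0)=G(0)=0$. Both maps are four times continuously differentiable, with derivatives bounded by $C$.

(b) $\|F(\delta)-G(\delta)\|\le C|\delta|e^{-cd}$.

(c) If $|\delta|\le c/\log N$ and $\|F(\delta)\|\le3\eta$, then $\gamma^*-\delta\in\Gamma_n$.

(d) If $k\le p$, $z\in\mathcal V_d^m$ and $\|z\|\le1$, the Hessian of $\langle z,G\rangle$ at $\delta$ has $k$th smallest eigenvalue at most $\tau_k(\gamma^*-\delta)$.

**Proof.** We drop the index $e$ and write $a=X\delta$ and $V=H+a$.

(a) For a function $g$ of $(X,H)$ and $l\le5$, the Cauchy–Schwarz inequality gives

$$\big(E[g\,\varphi^{(l)}(u-V)]\big)^2\le q(u)\,E\big[g^2\varphi^{(l)}(u-V)^2/\varphi(u-H)\big].$$

Moreover,

$$\int\frac{\varphi^{(l)}(x-a)^2}{\varphi(x)}\,dx=e^{a^2}\int\mathrm{He}_l(x+a)^2\varphi(x)\,dx\le Ce^{2a^2}.$$

Since $Ee^{4a^2}\le2$, it follows that

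$$\big\|E[g\,\varphi^{(l)}(\cdot-V)]\big\|_{L^2(1/q)}\le C(Eg^4)^{1/4}. \tag{5}$$

The derivative of $q_e$ in unit directions $v_1,\dots,v_l$ has this form, with $g=\prod_i(-Xv_i)$. The derivatives up to order five are thus bounded in norm. Taylor's formula with integral remainder gives the claimed differentiability in norm. Centring over $e$ and projecting are contractions, and $q_e(\cdot\,;0)=q$.

(b) We have

$$-\varphi'(u-V)=\varphi(u)\sum_{j\ge1}\frac{V^{j-1}}{(j-1)!}\mathrm{He}_j(u).$$

If $d\ge2$ and $V^2\le d/40$, the terms with $j\ge d$ have total squared norm in $L^2(1/\varphi)$ equal to

$$\sum_{i\ge d-1}\frac{(i+1)V^{2i}}{i!}\le\sum_{i\ge d/2}(e/10)^i\le Ce^{-cd}.$$

By (4), the same bound holds in $L^2(1/q)$. The event $V^2>d/40$ has probability at most $Ce^{-cd}$. Its contribution to the first derivative is at most $Ce^{-cd}$ by (5), applied with $g=(Xv)1_{\{V^2>d/40\}}$.

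Every first derivative of $q_e$ in a unit direction is therefore within $Ce^{-cd}$ of $\mathcal V_d$. Integrating along the segment from $0$ to $\delta$ proves (b). For $d<2$, use (a).

(c) Let $\delta\ne0$ and $B=\{u:\bar q<q/4\}$. Outside $B$,

$$(\sqrt{q_e}-\sqrt{\bar q})^2\le4(q_e-\bar q)^2/q.$$

On $B$, we bound the same expression by $|q_e-\bar q|\le q+(q_e-\bar q)^2/q$. Hence

$$n\sum_eh^2(q_e,\bar q)\le5N\|F(\delta)\|^2+N\int_Bq .$$

The first term is at most $5\beta^2/16$.

For the second term, note that $q_e(u;\delta)/q(u)=E[e^{a\varepsilon-a^2/2}\mid U=u]$. Put $s=1/(\kappa|\delta|)\ge1$. Markov's inequality and the convexity of $x^{-s}$ give

$$\int_Bq\le4^{-s}\int(\bar q/q)^{-s}q\le4^{-s}\max_eEe^{(s^2+s)a^2/2}\le2\cdot4^{-s}.$$

This is at most $\beta^2/(2N)$ when $|\delta|\le c/\log N$. Take $\nu$ to be the law with density $\bar q$.

(d) Let $\bar z=m^{-1}\sum_ez_e$ and $\psi_e=(z_e-\bar z)/q$. These functions sum to zero and satisfy $m^{-1}\sum_e\int\psi_e^2q\le1$. Also,

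$$\langle z,G(\delta)\rangle=\langle z,F(\delta)\rangle=\frac1m\sum_e\int\psi_e(u)\,q_e(u;\delta)\,du .$$

If $\psi$ is a contrast, the Hessian of the right-hand side is $M(\gamma^*-\delta,\psi)$. In general, $\psi$ is a limit of contrasts in $L^2(q)^m$, and the Hessians converge by (5). $\square$

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1

Let $\pi$ be the orthogonal projection on the kernel of $G'(0)$, and let $u_1,\dots,u_p$ be the standard basis. The kernel has codimension at most $md$, so $\sum_j(1-|\pi u_j|^2)\le md$. The set $J=\{j:|\pi u_j|^2<1/2\}$ thus has at most $2md$ elements. It depends only on the laws of $(X^e,H^e)$.

For $j\notin J$, put $v=\pi u_j/|\pi u_j|^2$. Then $v_j=1$, $|v|\le\sqrt2$ and $G'(0)v=0$. By Lemma 1(a) and (b),

$$\|F(tv)\|\le Ct^2+C|t|e^{-cd}.$$

If the constants in $r$ are small enough, this is at most $3\eta$ for all $|t|\le r$. As $N^{-1/4}\log N$ is bounded, Lemma 1(c) applies and gives $\gamma^*-tv\in\Gamma_n$. Use Proposition 1 with $t=r$ for the first claim and with $t=\gamma_j^*$ for the second. $\square$

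### B.2 Proof of Theorem 2

Take $d=\lceil C_0\log N\rceil$, so that $k=2D$ and $\|F-G\|\le\eta$. By Lemma 1(c),

$$|\delta|\le c/\log N\ \text{ and }\ \|G(\delta)\|\le2\eta\quad\Longrightarrow\quad\gamma^*-\delta\in\Gamma_n. \tag{6}$$

Let $\delta_0$ minimise

$$\Phi(\delta)=\sqrt{\|G(\delta)\|^2+\eta^2}-\eta|\delta|^2/r^2$$

over $|\delta|\le r$. From $\Phi(\delta_0)\le\Phi(0)=\eta$ we get $\|G(\delta_0)\|\le2\eta$, so $\gamma=\gamma^*-\delta_0\in\Gamma_n$. The equality $|\delta_0|=r$ would contradict Proposition 1. Hence $\delta_0$ is an interior minimum.

Put $z=G(\delta_0)/\sqrt{\|G(\delta_0)\|^2+\eta^2}$, so that $\|z\|\le1$. For a unit vector $v$ with $G'(\delta_0)v=0$, the second-order condition at the minimum reads

$$\langle z,G''(\delta_0)[v,v]\rangle\ge2\eta/r^2 .$$

The kernel of $G'(\delta_0)$ has codimension at most $D<k$. The $k$th smallest eigenvalue of the Hessian of $\langle z,G\rangle$ is therefore at least $2\eta/r^2$. Lemma 1(d) completes the proof. $\square$

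### B.3 Proof of Theorem 3

Keep $d$ as in B.2, and let $r$ be the claimed lower bound. Define

$$R(v)=G''(0)[v,v],\qquad O(v)=G(rv)-G(-rv).$$

By Lemma 1(d), each form $\langle z,R\rangle$ with $\|z\|=1$ has at least $2D$ eigenvalues that are at most $\tau$. Lemma 2 below gives a unit vector $v$ with $O(v)=0$ and $\|R(v)\|\le\tau$. The odd Taylor terms cancel in $G(rv)+G(-rv)$, so

$$\|G(rv)\|=\tfrac12\|G(rv)+G(-rv)\|\le\tfrac12\tau r^2+Cr^4\le2\eta,$$

provided that the constant in $r$ is small enough. Now apply (6) and Proposition 1. $\square$

**Lemma 2.** Let $R:\mathbb R^p\to\mathbb R^D$ be a vector of quadratic forms, and let $R_z$ be the symmetric matrix of $\langle z,R\rangle$. Let $\tau\ge0$, and suppose that for each unit vector $z$, at least $2D$ eigenvalues of $R_z$ are at most $\tau$. Then, for every odd continuous $O:S^{p-1}\to\mathbb R^D$, there is a unit vector $v$ with $O(v)=0$ and $|R(v)|\le\tau$.

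**Proof.** Write $A_+$ for the positive part of a symmetric matrix $A$. It is a continuous semialgebraic function of $A$. Consider the semialgebraic cone

$$\mathcal C=\bigcup_{|z|=1}\operatorname{range}\,(R_z-\tau I)_+ .$$

We use two facts on semialgebraic sets (Bochnak et al., 1998). Projections do not increase dimension, and the dimension of a family is at most that of its base plus the largest dimension of a fibre.

Each range has dimension at most $p-2D$, and $z$ runs over a sphere of dimension $D-1$. Hence $\dim\mathcal C\le l:=p-D-1$.

There is an $l\times p$ matrix $L$ that annihilates no non-zero point of $\mathcal C$. Indeed, the pairs $(x,L)$ with $x\in\mathcal C$, $|x|=1$ and $Lx=0$ form a set of dimension at most $(l-1)+l(p-1)<lp$. Its projection cannot contain every $L$.

Define

$$w(v)=\big(R_{R(v)}-\tau|R(v)|\,I\big)_+\,v .$$

This map is continuous and odd, and takes values in $\mathcal C$. By the Borsuk–Ulam theorem, the odd continuous map $(O,Lw):S^{p-1}\to\mathbb R^{p-1}$ has a zero $v$. The choice of $L$ forces $w(v)=0$. Consequently,

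$$|R(v)|^2-\tau|R(v)|=v^t\big(R_{R(v)}-\tau|R(v)|\,I\big)v\le v^tw(v)=0 .\qquad\square$$

## Appendix C. Proof of Theorem 4

Write $\delta=\gamma^*-\gamma$. Let $\Delta_e(\delta)$ be the population Kolmogorov distance between the residuals in environments $e$ and $1$.

We use the Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Sections 3 and 5). For a class of sets of VC dimension $V$, with probability at least $1-x$, every set $B$ in the class satisfies

$$|\hat P(B)-P(B)|\le C\min\Big\{\sqrt{\tfrac{V+\log(2/x)}n},\ \sqrt{P(B)\ell}+\ell\Big\},\qquad\ell=\tfrac{V\log n+\log(2/x)}n. \tag{7}$$

### C.1 Parts 1 and 2

*Population bounds.* Let $g(u)=\exp(-u^2/2s^2)$ with $s=L(1+|\delta|)$, where $L$ is a large constant. This function has total variation two, so its expectations under the two residual laws differ by at most $2\Delta_2(\delta)$.

Under added noise, put $W=U+X^0\delta$. Since $g''(u)\le s^{-2}(-1+2u^2/s^2)$, we have $Eg''(W)\le-1/(2s^2)$ for large $L$. The vector $Z=X^2-X^1$ is sub-Gaussian, centred and independent of $W$. Taylor's formula gives

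$$Eg(W)-Eg(W+Z\delta)\ge\frac{|\delta|^2}{4\kappa s^2}-\frac{C|\delta|^3}{s^3}.$$

For large $L$, therefore,

$$\Delta_2(\delta)\ge c|\delta|^2/(1+|\delta|)^2. \tag{8}$$

Under rescaled noise, the first residual is $\mathcal N(0,\sigma^2)$ for some $\sigma^2$. Given $A$, the second is $\mathcal N(0,\sigma_A^2)$, where

$$\sigma_A^2=\sigma^2+\sum_j\delta_j^2(A_j^2-1).$$

Here $E\sigma_A^2=\sigma^2$, and $\sigma_A^2\le s^2$ for large $L$. The two expectations of $g$ are $(1+\sigma^2/s^2)^{-1/2}$ and $E(1+\sigma_A^2/s^2)^{-1/2}$. Strong convexity of $(1+x)^{-1/2}$ on $[0,1]$ gives

$$\Delta_2(\delta)\ge c\operatorname{Var}(\sigma_A^2)/(1+|\delta|)^4. \tag{9}$$

The variance is at least $|\delta|^4/\kappa$ for equal multipliers. For independent multipliers it is at least $\|\delta\|_4^4/\kappa\ge|\delta|^4/(\kappa p)$.

*Sampling error.* We intersect a fixed number of events, with total failure probability at most $\beta$. The first bound in (7), applied to half-spaces, gives $\Delta_2(\delta)\le C\sqrt{p/n}$ throughout $\hat\Gamma_{\rm KS}$. In every case, (8) or (9) then yields

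$$|\delta|\le Cp^{3/8}n^{-1/8}.$$

The events $\{U+X^e\delta\le u\}$ and $\{U\le u\}$ differ by two intersections of two half-spaces. Such intersections have VC dimension $O(p)$. Each of the two has probability at most $E|X^e\delta|\le C|\delta|$, because $\varepsilon^e$ is independent and has density at most one.

For $p\le n^{1/12}$ we have $|\delta|\,p\log n\le C$. The second bound in (7) thus gives an error of at most $Cn^{-1/2}$ on these sets. The error on the sets $\{U\le u\}$ is also at most $Cn^{-1/2}$. Hence $\Delta_2(\delta)\le Cn^{-1/2}$ throughout $\hat\Gamma_{\rm KS}$. A second use of (8) and (9) proves both parts. $\square$

### C.2 Part 3

Fix $e\ge2$. Only the block of $e$ affects $\Delta_e$, so we now let $\delta$ denote that block, padded with zeros to length $b$. By (7) and a union bound, with probability at least $1-\beta$,

$$\Delta_e(\delta)\le x:=C\sqrt{(b+\log m)/n}$$

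for all $e$ and all $\gamma\in\hat\Gamma_{\rm KS}$. The proviso in the theorem makes $x$ small.

Given $T$, the residual in environment $e$ is Gaussian with variance $1+|\delta|^2$. Comparing its mass on a fixed large interval with that of $U$ gives $|\delta|\le C$. Both residuals are then uniformly sub-Gaussian, so their distribution functions are within $Cx\sqrt{\log n}$ in $L^1$. Their characteristic functions differ at $t$ by at most $|t|$ times this amount.

Dividing by the factor $e^{-t^2/2}$ that comes from $\varepsilon$, we obtain, for $|t|\le2\pi\sqrt b$,

$$\Big|e^{-t^2|\delta|^2/2}\,Ee^{it(H+\delta_T)}-Ee^{itH}\Big|\le\zeta:=e^{C_1b}n^{-1/2}\log N. \tag{10}$$

The proviso allows us to assume $\zeta\le1/2$.

At $t=2\pi\sqrt b$ we have $Ee^{itH}=1$, so $e^{-2\pi^2b|\delta|^2}\ge1-\zeta$. It follows that $t^2|\delta|^2\le4\zeta$ on the whole range of $t$. Expanding (10) to first order in $\delta$ gives

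$$\Big|t\sum_jw_j\delta_je^{itj/\sqrt b}\Big|\le\zeta+t^2|\delta|^2\le5\zeta .$$

At $t=2\pi l/\sqrt b$, $l=1,\dots,b$, these sums form the discrete Fourier transform of $(w_j\delta_j)$. Inversion gives $w_j|\delta_j|\le\zeta\sqrt b$. The claim follows from $w_j\ge e^{-b}$. $\square$

## Appendix D. Proof of Theorem 5

### D.1 The test

Define $\hat\rho$ as $\rho$, with empirical characteristic functions. For fixed $\gamma$, the bounded differences inequality gives

$$P\big(\|\hat\chi_e-\chi_e\|_{L^2(\varphi)}>n^{-1/2}+x\big)\le e^{-nx^2/2}.$$

As elements of $L^2(\varphi)$, both functions are 1-Lipschitz in $\gamma$ for the maximum norm. A union bound over a grid of mesh $1/n$ shows that, with probability tending to one,

$$\sup_{\gamma\in[-1,1]^p}|\hat\rho(\gamma)-\rho(\gamma)|\le C\sqrt{p\log n/n}=o(n^{-1/4}).$$

The statistic $\hat\rho^2$ is $n^{-2}$ times a signed sum of $4n^2$ terms $\exp\{-(r_i-r_j)^2/2\}$. Here the residuals $r_i$ are affine in $\gamma$, and $|r_i-r_j|\le4$. Truncating the exponential series gives a polynomial $f(\gamma)$ of degree $O(\log n)$ that is within $1/n$ of $\hat\rho^2$ on the cube.

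Accept if $f(\gamma)\le\theta:=1/(2\lceil\sqrt n\rceil)$ somewhere on the cube. This test is successful. It accepts exactly when

$$(\theta-f(\gamma)-z_0^2)^2+\sum_{j=1}^p(1-\gamma_j^2-z_j^2)^2$$

has a real zero. Whether a rational polynomial of degree $d\ge2$ in $l$ variables has a real zero can be decided in time $d^{O(l)}$ times a polynomial in the bit length of its coefficients (Renegar, 1992). Here $d=O(\log n)$ and $l=2p+1$. The coefficients can be computed within the same bound. $\square$

### D.2 The lower bound

Take a 3-SAT formula with $v$ variables and $M\le8v^3$ clauses, where $v$ is large. Put

$$n=v^{20},\qquad b=\lfloor\tfrac12\log_2\log n\rfloor,\qquad K=2^b,\qquad p=\lceil v/b\rceil\le n^{1/4}.$$

Divide the variables into $p$ groups of size $b$, padding the last group. Encode the assignments of a group by the numbers $0,1/K,\dots,(K-1)/K$. For each clause, list all pairs $(j_l,a_l)$ such that assignment $a_l$ to group $j_l$ makes a literal of the clause true. The list has between $1$ and $3K$ entries.

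To draw an observation, choose a clause uniformly. For the entries of its list, draw independent $s_l\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Condition on $\sum_l s_l$ being even in environment 1 and odd in environment 2. Each parity has probability $1/2$. With $u_j$ the standard basis vectors, set

$$X=\frac1{3K}\sum_ls_lu_{j_l}^t,\qquad Y=\frac1{3K}\sum_ls_la_l .$$

These data satisfy the bounds of Section 5 and can be sampled in polynomial time.

Put $x_l=(a_l-\gamma_{j_l})/(3K)$. Before conditioning, $E[(-1)^{s_l}e^{its_lx_l}]=\sin^2(tx_l/2)$. Therefore

$$\chi_1(t;\gamma)-\chi_2(t;\gamma)=\frac2M\sum_{\text{clauses}}\ \prod_l\sin^2(tx_l/2). \tag{11}$$

If the formula is satisfiable, let $\gamma$ encode a satisfying assignment. Every product in (11) has a factor that vanishes for all $t$, so $\gamma$ is invariant.

If the formula is unsatisfiable, take any $\gamma\in\mathbb R^p$ and round each coordinate to a nearest code value. Some clause is violated by the resulting assignment. All entries in its list satisfy $|a_l-\gamma_{j_l}|\ge1/(2K)$, and hence $|x_l|\ge1/(6K^2)$. For every such $x$,

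$$\int_1^2\log\sin^2(tx/2)\,dt\ge-C\log K .$$

For $|x|\le1$, this follows from $|\sin(tx/2)|\ge|x|/4$. For $|x|>1$, it follows because $\log\sin^2$ is periodic and locally integrable.

By Jensen's inequality, the product for the violated clause has integral at least $K^{-CK}$ over $[1,2]$. All terms of (11) are non-negative, and $K\le\sqrt{\log n}$. Thus

$$\rho(\gamma)\ge\frac{2\varphi(2)}M\,K^{-CK}\ge n^{-3/20-o(1)}\ge n^{-1/4}.$$

A successful test therefore decides satisfiability with error probability at most $1/3$. If its running time is $(\log n)^{cp}$ times a polynomial, the resulting algorithm takes time $2^{(2c+o(1))v}$. For $c<c_0/2$, this contradicts the hypothesis. $\square$
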